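\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}[thm]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nc}{\mathrm{nc}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[A Generic Converse to the Extreme Point Theorem]{A Generic Converse to the Extreme Point Theorem for Payoff Regions in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tu and Juang showed that the set of payoff profiles attainable by independent mixed strategies in a finite game is connected and has finitely many extreme points. We prove a converse in every dimension $d$, allowing further players whose payoffs are not recorded. A nonempty compact subset of $\R^d$ defined by polynomial inequalities with generic coefficients is the payoff region of $d$ players in some finite game if and only if it is connected and has finitely many extreme points. Genericity cannot be omitted, already for $d=3$. Without genericity, we determine which compact semialgebraic sets with connected dense interior can be realized outside arbitrarily small neighborhoods of a set of codimension two. For games with exactly $n\geq 3$ players, we show that the limits of payoff regions under unbounded magnification are exactly the nonempty closed unions of rays in $\R^n$.
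\end{abstract}

\maketitle

\section{Introduction}

This paper asks which sets can be noncooperative payoff regions. When the players of a finite game can correlate their choices, the attainable payoff profiles form a convex polytope, and every polytope occurs. When they randomize independently, the attainable set is a linear image of the nonnegative part of a Segre variety (see, e.g., \citet{PS}), and much less is known about its shape. \citet{Sor} showed that it is simply connected when there are two players. \citet{TJ} found a restriction valid for any number of players. Call a point of a set \emph{extreme} if it is not interior to a segment contained in the set. Then a payoff region has only finitely many extreme points, and so no part of its boundary is strictly convex.

Our main result is that, for a generic set in any dimension, this restriction and connectedness are the only ones. We record the payoffs of $d$ players and allow the game to have further players. Consider the sets
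\[
S=\bigcup_{I\in\mathcal I}\ \bigcap_{i\in I}\ \{\,x\in\R^d\mid g_i(x)\geq 0\,\},
\]
where the family $\mathcal I$ and bounds on the degrees of the polynomials $g_i$ are fixed arbitrarily. For all coefficients outside a proper algebraic subset, \emph{a nonempty compact set of this form is a payoff region if and only if it is connected and has finitely many extreme points} (Theorem~\ref{thm:main}). The realization is exact, and each player needs only two strategies.

In dimension three and higher, a boundary without extreme points may still curve outward in some directions, and the unrestricted converse is false. Two boxes joined by a round cylinder have sixteen extreme points but do not form a payoff region. They do form one as soon as the cylinder is given a hyperbolic waist, however slight. The construction in Section~\ref{sec:construct} shows why one concave direction is enough. We parametrize the set near a boundary point by a polynomial map all of whose coordinate lines run nearly along such a direction, and we let each parameter be the average strategy of a group of players. Any disagreement within a group then pushes the payoff into the set.

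Section~\ref{sec:char} contains the main theorem and two further characterizations. The first applies to every compact semialgebraic set with connected dense interior. Such a set can be realized from within, outside arbitrarily small neighborhoods of a set of codimension two, exactly when its smooth boundary is flat wherever it is locally convex (Theorem~\ref{thm:codim}). The second allows no further players. For $n\geq3$, the limits of payoff regions of $n$-player games whose diameters tend to infinity are exactly the nonempty closed subsets of $\R^n$ that are unions of rays (Theorem~\ref{thm:rays}). Examples are given in Section~\ref{sec:examples}, and applications to Pareto efficiency and social efficiency in Section~\ref{sec:app}.

The corresponding question for Nash equilibria has been studied by \citet{Dat}, \citet{LSV}, \citet{Lev}, and \citet{VV}; the last two papers also add players in order to realize a prescribed set. Those constructions use incentives to exclude unwanted strategy profiles, whereas a payoff region contains the payoff of every profile. The closest work in method is that of \citet{FU}, who represent unions of polytopes and other simple pieces as polynomial images of a ball by joining the pieces along a path; \citet{CF} characterize images of a ball under Nash maps. These maps are not multi-affine, and their images can be strictly convex. We also use three classical devices: Newton's iteration, the polar form of a polynomial (see \citet{Ram}), and Bernstein's approximation by sums of independent trials.

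\section{Preliminaries and Basic Properties}\label{sec:basic}

Let $(N,(A_i)_{i\in N},(u_i)_{i\in N})$ be a finite strategic game with $N=\{1,\dots,n\}$. Payoffs are extended to $\prod_{i\in N}\Delta(A_i)$ by taking expectations under independent randomization. The range of $(u_1,\dots,u_n)$ on this set is the \emph{noncooperative payoff region} $S_{\nc}\subset\R^n$.

\begin{Def}
A set $S\subset\R^d$ is a \emph{payoff region} if it is the range of $(u_1,\dots,u_d)$ on the mixed-strategy profiles of some finite game with $n\geq d$ players.
\end{Def}

We may give the other players the payoff zero, so that $S_{\nc}=S\times\{0\}$. Up to affine isomorphism, payoff regions and noncooperative payoff regions are therefore the same sets. A map is \emph{multi-affine} if it is affine in each real variable separately.

\begin{lem}\label{lem:cube}
A subset of $\R^d$ is a payoff region if and only if it is the image of a cube under a multi-affine map. Every payoff region arises from a game in which each player has two strategies.
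\end{lem}

\begin{proof}
A multi-affine map on $[0,1]^m$ is the mixed extension of its values at the vertices, and we can add variables that have no effect until $m\geq d$. Conversely, a simplex is the image of a cube under the multi-affine map
\[
p\mapsto\bigl(p_1,\ (1-p_1)p_2,\ \dots,\ (1-p_1)\cdots(1-p_k)\bigr).
\]
Substituting such maps, in disjoint sets of variables, into the payoff function gives a multi-affine map with the same range.
\end{proof}

A point of $S$ is an \emph{extreme point} if it is not an interior point of a nondegenerate segment contained in $S$. The following is Lemma~3.2 and Theorem~3.5 of \citet{TJ}.

\begin{thm}[Tu and Juang]\label{thm:TJ}
A payoff region is compact and connected and has finitely many extreme points.
\end{thm}

We add one more necessary condition. A point $z\in S$ is \emph{locally supported} if some nonzero linear function has a local maximum on $S$ at $z$.

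\begin{lem}\label{lem:support}
The locally supported points of a payoff region lie in a finite union of hyperplanes.
\end{lem}

\begin{proof}
Let $S=U([0,1]^m)$ with $U$ multi-affine, and let $\ell\neq0$ have a local maximum on $S$ at $z=U(p)$. Let $\Phi$ be the face of the cube containing $p$ in its relative interior. The polynomial $\ell\circ U$ is harmonic on $\Phi$ and has a local maximum at $p$, so it is constant on $\Phi$. Thus $z$ lies in the image of a face which is mapped into a hyperplane. There are finitely many faces.
\end{proof}

We use the following facts from \citet[Chapter~2]{BCR}. A set defined by a first-order formula over $\R$ is semialgebraic; in particular, payoff regions are semialgebraic. A closed semialgebraic set is a finite union of sets defined by finitely many weak polynomial inequalities. A discrete semialgebraic set is finite, and one with empty interior lies in a proper algebraic set. Taking the closure of a semialgebraic set does not change its dimension.

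\section{Construction of Payoff Regions}\label{sec:construct}

We first realize a set near each of its points, and then combine the resulting games into one.

\subsection*{Corners}

\begin{Def}\label{def:corner}
A \emph{corner} at $z\in\R^d$ is a system of polynomials $g_1,\dots,g_k$, with $0\leq k\leq d$, that vanish at $z$ and have linearly independent gradients there. We write
\[
C=\{g_1\geq0,\dots,g_k\geq0\},\qquad C^+=\{g_1>0,\dots,g_k>0\},
\]
and also refer to the corner as $C$. It is \emph{admissible} if for every $J\subseteq\{1,\dots,k\}$ with $|J|<d$ there is $v\neq0$ such that
\begin{itemize}
\item $Dg_i(z)v=0$ for all $i\in J$, and
\item $D^2g_i(z)(v,v)>0$ for all $i\in J$ for which $g_i$ is not affine.
\end{itemize}
\end{Def}

Thus each stratum of positive dimension has a tangent line that bends away from all the adjacent curved faces, into the set. For $k=0$ we have $C=C^+=\R^d$, and the corner is admissible.

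\begin{lem}\label{lem:corner}
Let $C$ be an admissible corner at $z$, and let $O$ be a neighborhood of $z$. There are finitely many payoff regions contained in $C\cap O$ whose union contains a neighborhood of $z$ in $C$.
\end{lem}

\begin{proof}
\emph{Step 1: normalization.} We find a basis $v_1,\dots,v_d$ with $Dg_i(z)v_j=\delta_{ij}$, and with $D^2g_i(z)(v_j,v_j)>0$ for all $j$ and all non-affine $g_i$.

If $k=d$, take the basis dual to the gradients. Admissibility gives the inequalities with $j\neq i$. To obtain those with $j=i$, replace each non-affine $g_i$ by $g_i+Mg_i^2$ with $M$ large. This changes neither the other inequalities nor the set $C$ near $z$, and we shrink $O$ accordingly. If $k<d$, let $v$ be given by admissibility for $J=\{1,\dots,k\}$. Choose a basis $v_{k+1},\dots,v_d$ of $\bigcap_i\ker Dg_i(z)$ consisting of vectors close to $v$. For $j\leq k$, take any solution of $Dg_i(z)v_j=\delta_{ij}$ and add a large multiple of $v$.

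Use this basis for affine coordinates with origin $z$. Split $C$ according to the signs of $x_{k+1},\dots,x_d$. Reversing one of these coordinates does not affect the inequalities, so it suffices to treat the piece obtained by adding the constraints $g_j=x_j$ for $j>k$. After renumbering, we have $g=(g_1,\dots,g_d)$ with $g(0)=0$ and $Dg(0)=\Id$, and for some $q$,
\begin{equation}\label{eq:normal}
\partial_j^2g_i(0)>0\quad(i\leq q,\ j\leq d),\qquad g_i=x_i\quad(i>q).
\end{equation}
If $q=0$, a small cube is the required region. Assume $q\geq1$, and write vectors as $x=(x',x'')\in\R^q\times\R^{d-q}$ and $g=(g',x'')$.

\emph{Step 2: a polynomial substitute for $g^{-1}$.} Introduce variables $y\in\R^d$ and $\xi=(x',X)\in\R^q\times\R^{q\times q}$. Put $x=(x',y'')$, let $P(x)$ be the Jacobian matrix of $g'$ with respect to $x'$, and set
\[
r=y'-g'(x),\qquad Y=P(x)(\Id+X)-\Id,\qquad \rho=|r|^2+|Y|^2,
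\]
with Euclidean norms. For $\kappa>0$ define the polynomial map
\[
F(y,\xi)=\bigl(x'+(\Id+X)r+\kappa\rho\one,\ y''\bigr),
\]
where $\one=(1,\dots,1)$. On the unit ball, as long as $\kappa\rho\leq1$, Taylor's formula gives
\[
g'(F)=y'+Yr+\kappa\rho P(x)\one+O(\rho+\kappa^2\rho^2),
\]
with a constant independent of $\kappa$. We have $|Yr|\leq\rho$ and $P(0)=\Id$. Fix $\kappa$ large. On a sufficiently small neighborhood of the origin we then have
\begin{equation}\label{eq:newton}
0\leq g_i(F(y,\xi))-y_i=O(\rho)\qquad(i=1,\dots,d).
\end{equation}

For small $y$, let $x(y)=g^{-1}(y)$ be given by the inverse function theorem, and put $\xi(y)=(x'(y),P(x(y))^{-1}-\Id)$. Both $r$ and $Y$ vanish at $(y,\xi(y))$, so
\begin{equation}\label{eq:inverse}
F(y,\xi(y))=g^{-1}(y).
\end{equation}
Let $e_1,\dots,e_d$ be the standard basis. The vectors $V_j=(e_j,\partial_j\xi(0))$ are tangent to the graph of $\xi(\cdot)$. Hence $DF(0)V_j=e_j$ and $\rho(\tau V_j)=O(\tau^4)$. By~\eqref{eq:newton}, $g_i(F(\tau V_j))=\delta_{ij}\tau+O(\tau^4)$. Differentiating twice at $\tau=0$ and using~\eqref{eq:normal}, we obtain
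\begin{equation}\label{eq:accel}
D^2F_i(0)(V_j,V_j)=-\partial_j^2g_i(0)<0\qquad(i\leq q,\ j\leq d).
\end{equation}

\emph{Step 3: new parameters.} Let $(f_a)$ be the standard basis of the $\xi$-space. Choose $\eta>0$ so small that $D^2F_i(0)(W,W)<0$ for all $i\leq q$ and all vectors $W=V_j\pm\eta(0,f_a)$. List these vectors as $W_1,\dots,W_m$, and put
\[
G(t)=F\Bigl(\sum_{\alpha=1}^m t_\alpha W_\alpha\Bigr).
\]
This polynomial map satisfies $G(0)=0$ and has three further properties.
\begin{enumerate}
\item[(a)] $g(G(t))\geq0$ for all small $t\geq0$.
\item[(b)] $\partial_\alpha^2G_i(0)<0$ for all $\alpha$ and all $i\leq q$, while $G_i$ is linear for $i>q$.
\item[(c)] For every $\delta>0$, the set $G([0,\delta]^m)$ contains a neighborhood of $0$ in $\{g\geq0\}$.
\end{enumerate}
Property (a) follows from~\eqref{eq:newton}, because each $W_\alpha$ has a nonnegative $y$-component. Property (b) holds by construction. For (c), let $y\geq0$ be small and nonzero. Then $\theta=\xi(y)-D\xi(0)y$ satisfies $|\theta|_1\leq\eta|y|_1$, and
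\[
(y,\xi(y))=\sum_j y_j\bigl(V_j+(0,\theta/|y|_1)\bigr).
\]
Each bracket is a convex combination of the vectors $V_j\pm\eta(0,f_a)$. Thus $(y,\xi(y))=\sum_\alpha t_\alpha W_\alpha$ with $t\geq0$ and $|t|_1=|y|_1$, and~\eqref{eq:inverse} gives (c).

\emph{Step 4: the game.} Let $L\geq2$ bound the degree of $G$. Introduce variables $p_{\alpha1},\dots,p_{\alpha L}$ for each $\alpha$. In every monomial of $G$, replace $t_\alpha^h$ by the average of the $\binom Lh$ products of $h$ distinct variables $p_{\alpha l}$. The resulting map $U$ is multi-affine and symmetric within each group of variables. It equals $G(t)$ at the diagonal point $p_{\alpha l}=t_\alpha$. By (c), $U([0,\delta]^{mL})$ contains a neighborhood of $0$ in $\{g\geq0\}$, and it lies in $O$ for small $\delta$. It remains to show that it lies in $\{g\geq0\}$ for small $\delta$.

Given $p\in[0,\delta]^{mL}$, put
\[
t_\alpha=\frac1L\sum_l p_{\alpha l},\qquad s_\alpha=\sum_l(p_{\alpha l}-t_\alpha)^2,\qquad s=\sum_\alpha s_\alpha\leq mL\delta^2.
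\]
Expand $U$ about the diagonal point given by $t$. The deviations $p_{\alpha l}-t_\alpha$ sum to zero in each group. By symmetry, the linear terms cancel, and so do the quadratic terms involving two different groups. Within group $\alpha$, the pure second derivatives vanish and the mixed ones equal $\partial_\alpha^2G(t)/(L(L-1))$. Therefore
\[
U(p)=G(t)-\frac{1}{2L(L-1)}\sum_\alpha s_\alpha\,\partial_\alpha^2G(t)+O(s^{3/2}),
\]
uniformly for $\delta\leq1$. For $i\leq q$, the number $Dg_i(G(t))\,\partial_\alpha^2G(t)$ tends to $\partial_\alpha^2G_i(0)<0$ as $t\to0$. So there is $c>0$ such that, for all sufficiently small $\delta$,
\[
g_i(U(p))\geq g_i(G(t))+cs-O(s^{3/2})\geq0.
\]
For $i>q$, linearity gives $g_i(U(p))=G_i(t)\geq0$. Lemma~\ref{lem:cube} completes the proof.
\end{proof}

\subsection*{Joining Payoff Regions}

A union of payoff regions need not be a payoff region, since any game containing the pieces also contains the mixtures between them. The next lemma confines these mixtures to a prescribed set. For sets $T$ and $B$, let $T*B$ be the union of the segments $[x,b]$ with $x\in T$ and $b\in B$.

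\begin{lem}\label{lem:join}
Let $\Omega\subseteq\R^d$ be open and connected, let $T_1,\dots,T_L$ be payoff regions, and let $B_1,\dots,B_L$ be open balls in $\Omega$. There is a payoff region $T$ with
\[
\bigcup_l T_l\subseteq T\subseteq\Omega\cup\bigcup_l(T_l*B_l).
\]
\end{lem}

\begin{proof}
Write $T_l$ as the image of a cube under a multi-affine map $U_l(p^l)$, using disjoint sets of variables. Let $c_l$ be the center of $B_l$. Choose a path $\gamma\colon[0,1]\to\Omega$, with Lipschitz constant $\Lambda$, such that $\gamma(l/L)=c_l$. Let $R$ be the diameter of the union of this path and the sets $T_l$. Fix $\varepsilon\in(0,1)$ such that all points within distance $(LR+1)\varepsilon$ of the path lie in $\Omega$.

Add $M$ players with strategies $0$ and $1$, where $M$ is a large multiple of $L$. For $a\in\{0,1\}^M$ let $|a|$ be the number of ones, and choose $a^l$ with $|a^l|=lM/L$. Define
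\[
\phi(a)=\begin{cases}U_l(p^l)&\text{if }a=a^l,\\ \gamma(|a|/M)&\text{if }a\notin\{a^1,\dots,a^L\}.\end{cases}
\]
When the new players randomize independently, $\E\phi(a)$ is multi-affine in their probabilities and the variables $p^l$. Its range $T$ is a payoff region containing every $T_l$. Fix all the variables, and let $\lambda_l$ be the probability of $a^l$.

Suppose that $\lambda_l\leq\varepsilon$ for all $l$. The variance of $|a|$ is at most $M$, so
\[
\bigl|\E\phi(a)-\gamma(\E|a|/M)\bigr|\leq LR\varepsilon+\Lambda/\sqrt M.
\]
Hence $\E\phi(a)\in\Omega$ if $M\geq(\Lambda/\varepsilon)^2$.

Suppose instead that $\lambda_l>\varepsilon$ for some $l$. If $\lambda_l=1$, the payoff lies in $T_l$, so assume $\lambda_l<1$. Let $H$ be the number of coordinates in which $a$ differs from $a^l$, and let $\mu=\E H$. Independence gives $\lambda_l\leq e^{-\mu}\leq1/(1+\mu)$. Consequently
\[
\E[H\mid H>0]=\frac{\mu}{1-\lambda_l}\leq1+\mu\leq1+\log(1/\varepsilon).
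\]
Every other special profile differs from $a^l$ in at least $M/L$ coordinates. Thus $|\phi(a)-c_l|\leq\max(\Lambda,LR)\,H/M$ whenever $a\neq a^l$. It follows that $b=\E[\phi(a)\mid H>0]$ lies in $B_l$ once $M$ exceeds a bound independent of the variables. Then $\E\phi(a)=\lambda_lU_l(p^l)+(1-\lambda_l)b\in T_l*B_l$.
\end{proof}

\begin{thm}\label{thm:realize}
Let $\Omega\subseteq\R^d$ be open and connected, and let $K\subset\R^d$ be nonempty and compact. Suppose that every $z\in K$ has a neighborhood $O$ and finitely many admissible corners $C_j$ at $z$ such that
\[
K\cap O\subseteq\bigcup_jC_j\qquad\text{and}\qquad C_j^+\cap O\subseteq\Omega\quad\text{for all }j.
\]
Then there is a payoff region $T$ with $K\subseteq T\subseteq\overline\Omega$.
\end{thm}

\begin{proof}
Fix $z$ and one of its corners $C$, defined by $g_1,\dots,g_k$. Choose $w$ with $Dg_i(z)w=1$ for all $i$. Shrink $O$ to a ball centered at $z$ and choose $\theta>0$ so that $Dg_i(x)w'>0$ whenever $x\in O$ and $|w'-w|\leq\theta$. For small $\tau>0$, the open balls $O'$ and $B$ of radius $\tau\theta/2$ centered at $z$ and $z+\tau w$ lie in $O$. Each $g_i$ increases strictly along every segment from $O'$ to $B$. Hence $B\subseteq\Omega$ and $(C\cap O')*B\subseteq\overline\Omega$.

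Apply Lemma~\ref{lem:corner} with $O'$, for every corner at every $z$. By compactness, finitely many of the resulting regions cover $K$. Now apply Lemma~\ref{lem:join} to these regions and their balls.
\end{proof}

\begin{Rem}\label{rem:local}
Suppose that $g(z)=0$, $Dg(z)\neq0$, and $D^2g(z)(v,v)>0$ for some $v\in\ker Dg(z)$. The same condition holds at nearby zeros of $g$. Let $\Omega$ be the part of a small coordinate neighborhood of $z$ on which $g>0$, and let $K$ be a smaller compact neighborhood of $z$ in $\{g\geq0\}$. The theorem gives an arbitrarily small payoff region, contained in $\{g\geq0\}$, which agrees with $\{g\geq0\}$ near $z$.
\end{Rem}

\section{Characterization of Payoff Regions}\label{sec:char}

\subsection*{Generic Sets}

Fix $d\geq1$, integers $D_1,\dots,D_r\geq1$, and a family $\mathcal I$ of nonempty subsets of $\{1,\dots,r\}$. We call these data a \emph{format}. Let $\mathcal P$ be the vector space of tuples $g=(g_1,\dots,g_r)$ of real polynomials on $\R^d$ with $\deg g_i\leq D_i$, and put
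\[
S(g)=\bigcup_{I\in\mathcal I}\ \bigcap_{i\in I}\ \{g_i\geq0\}.
\]
Every closed semialgebraic set, and so every payoff region, has this form for some format and some $g$.

Call $g$ \emph{transversal} if, at every point $z$, the gradients of the polynomials with indices in $I_0(z)=\{\,i\mid g_i(z)=0\,\}$ are linearly independent. For transversal $g$ and $z\in S(g)$, let $\mathcal J(z)$ consist of the minimal members, under inclusion, of
\[
\{\,I\cap I_0(z)\mid I\in\mathcal I,\ g_i(z)\geq0\text{ for all }i\in I\,\}.
\]
Each $J\in\mathcal J(z)$ gives a corner $C_J$ at $z$, defined by $(g_i)_{i\in J}$. We call these the \emph{corners of $S(g)$}. Near $z$, the set $S(g)$ coincides with $\bigcup_{J\in\mathcal J(z)}C_J$.

\begin{lem}\label{lem:suff}
Let $g$ be transversal. If $S(g)$ is nonempty, compact, and connected, and all its corners are admissible, then it is a payoff region.
\end{lem}

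\begin{proof}
Let $\Omega=\bigcup_{I\in\mathcal I}\bigcap_{i\in I}\{g_i>0\}$. Near $z\in S(g)$, this set coincides with $\bigcup_{J\in\mathcal J(z)}C_J^+$. Complete $(g_i)_{i\in I_0(z)}$ to a coordinate system at $z$, and take a small coordinate cube $O$ centered at $z$. The sets $C_J^+\cap O$ are convex in these coordinates and have a common point. So $\Omega\cap O$ is connected, and it is dense in $S(g)\cap O$.

Thus $\overline\Omega=S(g)$, and each point of $S(g)$ lies in the closure of exactly one component of $\Omega$. This component depends on the point in a locally constant way. Since $S(g)$ is connected, so is $\Omega$. Apply Theorem~\ref{thm:realize} with $K=S(g)$.
\end{proof}

\begin{lem}\label{lem:robust}
Let $g$ be transversal. If $S(h)$ has finitely many extreme points for all $h$ in a neighborhood of $g$ in $\mathcal P$, then all corners of $S(g)$ are admissible.
\end{lem}

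\begin{proof}
Suppose that a corner $C_J$ at $z$ fails Definition~\ref{def:corner} for a subset $J'\subseteq J$ with $|J'|<d$. For small $\varepsilon>0$, put $h_i(x)=g_i(x)-\varepsilon|x-z|^2$ if $i\in J'$ and $g_i$ is not affine, and put $h_i=g_i$ otherwise. Then $h\in\mathcal P$, and $h$ has the same values and gradients at $z$ as $g$. At $x=z$ there is no unit vector $v$ with
\begin{equation}\label{eq:segment}
Dh_i(x)v=0\quad\text{and}\quad D^2h_i(x)(v,v)\geq0\qquad\text{for all }i\in J'.
\end{equation}
By compactness of the unit sphere, there is none at any $x$ close to $z$.

Consider the points $x$ close to $z$ at which
\[
h_i=0\ \ (i\in J'),\qquad h_i>0\ \ (i\in J\setminus J'),\qquad h_i<0\ \ (i\in I_0(z)\setminus J).
\]
The gradients are independent, so these points form a nonempty manifold of dimension $d-|J'|\geq1$. By minimality, every member of $\mathcal J(z)$ other than $J$ contains an index outside $J$. Hence $S(h)$ coincides near such a point $x$ with $\bigcap_{i\in J'}\{h_i\geq0\}$. The direction of a segment in $S(h)$ with $x$ in its interior would satisfy~\eqref{eq:segment}. So all these points are extreme points of $S(h)$, a contradiction.
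\end{proof}

We can now prove the main theorem.

\begin{thm}\label{thm:main}
For every format there is a proper algebraic subset $\mathcal Z\subset\mathcal P$ with the following property. Every $g\notin\mathcal Z$ is transversal, and if $S(g)$ is nonempty and compact, then the following are equivalent.
\begin{enumerate}
\item[(i)] $S(g)$ is a payoff region.
\item[(ii)] $S(g)$ is connected and has finitely many extreme points.
\item[(iii)] $S(g)$ is connected and all its corners are admissible.
\end{enumerate}
\end{thm}

\begin{proof}
The non-transversal tuples form a semialgebraic set. Fix all coefficients except the constant terms, and apply Sard's theorem to each subtuple of $g$. Almost every choice of constant terms gives a transversal tuple, so the non-transversal tuples have measure zero.

Let $\mathcal E$ be the set of $g$ for which $S(g)$ has finitely many extreme points. The extreme points of $S(g)$ form a semialgebraic set, which is finite exactly when all its points are isolated. This is a first-order condition on $g$, so $\mathcal E$ is semialgebraic. Then $\mathcal E\setminus\operatorname{int}\mathcal E$ is a semialgebraic set with empty interior.

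Choose a proper algebraic set $\mathcal Z$ containing this set and the non-transversal tuples, and let $g\notin\mathcal Z$. By Theorem~\ref{thm:TJ}, (i) implies (ii). If (ii) holds, then $g\in\operatorname{int}\mathcal E$, and Lemma~\ref{lem:robust} gives (iii). By Lemma~\ref{lem:suff}, (iii) implies (i).
\end{proof}

\begin{Rem}\label{rem:players}
The number of players cannot be bounded in terms of the format. Suppose that a sequence of polygons converges in the Hausdorff metric to the union of the segments $[0,e_1]$ and $[0,e_2]$ in $\R^2$, and that all are payoff regions of games with $n$ players. In each game, choose profiles with payoffs near $e_1$ and $e_2$, and let each player mix between the two strategies so obtained. A subsequence of these multi-affine maps converges to a map $U$ on $[0,1]^n$ that takes the values $e_1$ and $e_2$ and satisfies $U_1U_2=0$. This is impossible for polynomials. The polygons can be taken to be generic unions of two thin quadrilaterals.
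\end{Rem}

\subsection*{Arbitrary Semialgebraic Sets}

Genericity can be removed if we give up control near a set of codimension two. A boundary point $z$ of $S$ is \emph{smooth} if $S$ agrees near $z$ with $\{g\geq0\}$ for a polynomial $g$ with $Dg(z)\neq0$. It is \emph{flat} if $g$ can be taken affine. The set $S$ is \emph{locally convex} at $z$ if its intersection with some ball centered at $z$ is convex.

\begin{thm}\label{thm:codim}
Let $d\geq2$, and let $S\subset\R^d$ be a nonempty compact semialgebraic set whose interior is connected and dense in $S$. The following are equivalent.
\begin{enumerate}
\item[(i)] There is a compact semialgebraic set $Z$ of dimension at most $d-2$ such that, for every open set $O\supseteq Z$, some payoff region $T$ satisfies $S\setminus O\subseteq T\subseteq S$.
\item[(ii)] Every smooth boundary point at which $S$ is locally convex is flat.
\end{enumerate}
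\end{thm}

\begin{proof}
Assume (i), and let $S$ be locally convex at a smooth boundary point $z$. Near $z$, the boundary is a connected analytic hypersurface $\Sigma$ consisting of locally supported points. Choose $z'\in\Sigma\setminus Z$ and an open set $O\supseteq Z$ whose closure misses $z'$. The corresponding region $T$ agrees with $S$ near $z'$. By Lemma~\ref{lem:support}, an open part of $\Sigma$ is covered by finitely many hyperplanes. One of them contains an open part of $\Sigma$, and hence all of $\Sigma$. So $z$ is flat.

Assume (ii). Choose a nonzero squarefree polynomial $g$ vanishing on $\partial S$. The set $Z_0=\{\,z\in\partial S\mid Dg(z)=0\,\}$ has dimension at most $d-2$. At $z\in\partial S\setminus Z_0$, the hypersurface $\{g=0\}$ divides a small neighborhood into two connected sides, neither of which meets $\partial S$. Since $S$ is the closure of its interior, exactly one side lies in $S$. Thus $z$ is smooth, and $S$ agrees near $z$ with $\{\tilde g\geq0\}$, where $\tilde g=\pm g$.

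Let $Z_1$ consist of the points of $\partial S\setminus Z_0$ that are not flat and at which $D^2\tilde g$ is negative semidefinite on the tangent space. This set is semialgebraic. If it had dimension $d-1$, it would contain an open part of the smooth boundary. There $S$ would locally be the region below the graph of a concave function, contrary to (ii). Hence the closure $Z$ of $Z_0\cup Z_1$ has dimension at most $d-2$.

Near each point of $S\setminus Z$, the set $S$ agrees with an admissible corner having $k\leq1$. Apply Theorem~\ref{thm:realize} with $\Omega=\operatorname{int}S$ and $K=S\setminus O$. If $K$ is empty, take a single point of $S$ for $T$.
\end{proof}

\subsection*{A Fixed Number of Players}

We now consider the regions $S_{\nc}\subset\R^n$ of games with exactly $n$ players. Remark~\ref{rem:players} shows that fixing the number of players imposes further restrictions. On small scales these can be described completely.

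We write $S_k\to F$ if every point of $F$ is a limit of points $z_k\in S_k$, and every limit of such points along a subsequence lies in $F$. This convergence is metrizable on the nonempty closed subsets of $\R^n$; see \citet[Chapter~4]{RW}. Translations and dilations of a payoff region are again payoff regions with the same players. So a sequence whose diameters tend to infinity describes regions of unit diameter seen under increasing magnification. A \emph{ray} is a set $p+\R_+w$ with $w\neq0$.

\begin{thm}\label{thm:rays}
Let $n\geq3$. A nonempty closed set $F\subseteq\R^n$ is a limit of noncooperative payoff regions of $n$-player finite games whose diameters tend to infinity if and only if $F$ is a union of rays.
\end{thm}

\begin{proof}
\emph{Necessity.} Let $S_k\to F$ be such a sequence, and let $z\in F$. Choose $z_k,z_k'\in S_k$ with $z_k\to z$ and $|z_k'-z_k|\to\infty$. Letting each player mix between the strategies in two profiles with these payoffs, we obtain a multi-affine map $U_k\colon[0,1]^n\to S_k$ with $U_k(0)=z_k$ and $U_k(\one)=z_k'$.

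Fix $\delta>0$. For large $k$, choose $t_k\in(0,1)$ such that the maximum of $|U_k-z_k|$ on $[0,t_k]^n$ is $\delta$. The coefficients of $p\mapsto U_k(t_kp)-z_k$ have norm at most $2^n\delta$. Hence $|z_k'-z_k|\leq4^n\delta t_k^{-n}$, and $t_k\to0$.

The maximum is attained at a vertex of $[0,t_k]^n$. A monotone edge path from $0$ to that vertex contains an edge $[p,p+t_ke_i]$, with $p_i=0$, whose image has length at least $\delta/n$. The image of $[p,p+e_i]$ is then a segment in $S_k$ that starts within $\delta$ of $z_k$ and has length at least $\delta/(nt_k)$. Passing to a subsequence, we find a ray in $F$ starting within $\delta$ of $z$. Letting $\delta\to0$ and again passing to a subsequence gives a ray in $F$ starting at $z$.

\emph{Sufficiency.} A closed union of rays is a limit of finite unions of rays, as we see by taking rays that start at a dense sequence of its points. We may also repeat a ray and perturb the directions. By a diagonal argument, it suffices to treat
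\[
F=\bigcup_{i=1}^L(p_i+\R_+w_i),
\]
where $L\geq2$ and any two of the $w_i$ are linearly independent. Since $n\geq3$, there is a vector $f$ outside all the planes spanned by two of the $w_i$.

Players $1$, $2$, and $3$ each choose an element of $\{1,\dots,L\}$, and the other players have one strategy. The payoff profile is $p_i$ if all three choose $i$, it is $\kappa w_i$ if exactly two choose $i$, and it is $\kappa Hf$ if the three choices are distinct. We shall fix $H$ and let $\kappa\to\infty$. Under mixed strategies $x,y,z$, denote the probabilities of these events by $\lambda_i$, $m_i$, and $t$. The expected payoff is
\begin{equation}\label{eq:majority}
u=\sum_i\lambda_ip_i+\kappa\Bigl(\sum_im_iw_i+Htf\Bigr).
\end{equation}

We claim that $m_i\leq3L^3t$ for all but at most two indices $i$. Choose a most likely action of each of the three players; it has probability at least $1/L$. Up to the order of the players there are three cases.
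\begin{itemize}
\item The three actions are distinct. Then $t\geq L^{-3}$.
\item They are $a,a,c$ with $a\neq c$. For $i\notin\{a,c\}$ we have $t\geq x_i/L^2$ and $t\geq y_i/L^2$, so $m_i\leq x_i+y_i\leq2L^2t$.
\item They all equal $a$. Let $\alpha_i\geq\beta_i$ be the two largest of $x_i,y_i,z_i$, so that $m_i\leq3\alpha_i\beta_i$. Let $j$ maximize $\alpha_j$ among $j\neq a$, and let $i\notin\{a,j\}$. One player chooses $j$ with probability $\alpha_j$, another chooses $i$ with probability at least $\beta_i$, and the third chooses $a$ with probability at least $1/L$. So $t\geq\alpha_j\beta_i/L\geq m_i/(3L)$.
\end{itemize}
This proves the claim.

For suitable $i\neq j$, the bracket in~\eqref{eq:majority} is therefore $m_iw_i+m_jw_j+Htf+O(t)$, with a constant independent of $H$. The vectors $w_i,w_j,f$ are linearly independent. Fixing $H$ large, we get $c>0$ such that the bracket has norm at least $c\nu$ for all mixed strategies, where $\nu=\sum_im_i+t$ is the probability that the three players do not all agree.

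Now suppose that $u$ stays bounded as $\kappa\to\infty$. Then $\nu=O(1/\kappa)$. Let $a$ be a most likely action of player~$1$. The numbers $x_a(1-y_a)$, $x_a(1-z_a)$, and $y_a(1-x_a)$ are at most $\nu$, so each of the three players chooses $a$ with probability $1-O(1/\kappa)$. The events measured by $t$ and by $m_i$ for $i\neq a$ require two players to depart from $a$, and so have probability $O(\kappa^{-2})$. Thus
\[
u=p_a+\kappa m_aw_a+O(1/\kappa),
\]
and every limit of payoffs lies in $F$. On the other hand, the payoff region contains each segment $[p_i,\kappa w_i]$, and this segment converges to $p_i+\R_+w_i$. Hence the regions converge to $F$, and their diameters tend to infinity.
\end{proof}

\begin{Rem}
The theorem fails for $n=2$. Any two payoffs of a two-player game are joined within the region by two segments, obtained by changing one strategy at a time. In a limit, any two points are therefore joined by two segments, or are the starting points of rays with the same direction. A union of two disjoint non-parallel rays has neither property for points on different rays.
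\end{Rem}

\section{Examples of Payoff Regions}\label{sec:examples}

The first example shows that the exceptional set in Theorem~\ref{thm:main} is needed even among transversal tuples.

\begin{example}
For $|c|<1/4$, let $g=1+cx_3^2-x_1^2-x_2^2$ and
\[
S_c=\{\,|x_1|\leq3,\ |x_2|\leq3,\ 1\leq|x_3|\leq3\,\}\cup\{\,g\geq0,\ |x_3|\leq2\,\}.
\]
This set consists of two boxes joined by a handle.

If $c<0$, the handle is strictly convex, and $S_c$ is excluded by Theorem~\ref{thm:TJ}. If $c=0$, the only extreme points are the sixteen vertices of the boxes, and the defining polynomials are transversal. But every point of the cylinder with $|x_3|<1$ is locally supported, so $S_0$ is not a payoff region by Lemma~\ref{lem:support}.

If $c>0$, then at a zero of $g$ the vector $v=(cx_1x_3,\ cx_2x_3,\ x_1^2+x_2^2)$ satisfies
\[
Dg(x)v=0,\qquad D^2g(x)(v,v)=2c(x_1^2+x_2^2)>0.
\]
Near a point where the handle meets a box, $S_c$ is the union of $\{g\geq0\}$ and a half-space. The remaining corners are affine. By Theorem~\ref{thm:realize}, $S_c$ is a payoff region. So $S_c$ is a payoff region if and only if $c>0$.
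\end{example}

The boundary of a payoff region can also contain a closed smooth surface whose Gaussian curvature changes sign.

\begin{example}
Remove from $[-4,4]^3$ the open solid torus on which
\[
g=(x_1^2+x_2^2+x_3^2+3)^2-16(x_1^2+x_2^2)
\]
is negative. With $\varrho^2=x_1^2+x_2^2$, we have $g=((\varrho-2)^2+x_3^2-1)((\varrho+2)^2+x_3^2-1)$. Along the tangent line to a meridian circle, the first factor is the square of the distance from the point of tangency, and the second is positive. So the corners on the torus are admissible, and the remaining set is a payoff region by Theorem~\ref{thm:realize}.
\end{example}

\section{Applications}\label{sec:app}

\citet{TJ} apply their theorem to Pareto efficiency and to social efficiency. The constructions above show how far these applications extend.

\subsection*{On the Trade-offs at Efficient Payoffs}

Theorem~5.2 of \citet{TJ} says that near a Pareto-efficient payoff of a two-player game, one player cannot obtain a gain at a cost to the other that is negligible in comparison. They are led to this statement by the search for uniform invasion barriers. When three payoffs are recorded, the cost can vanish to any prescribed order.

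\begin{cor}
For every integer $m\geq1$ there is a payoff region $T\subset\R^3$ such that $0$ is Pareto efficient in $T$ and $(t,-t^{2m},-t^{2m})\in T$ for all small $t$.
\end{cor}

\begin{proof}
Let $g=-(x_2+x_3)+(x_2-x_3)^2-2x_1^{2m}$. The vector $v=(0,1,-1)$ satisfies $Dg(0)v=0$ and $D^2g(0)(v,v)>0$. By Remark~\ref{rem:local}, some payoff region $T\subset\{g\geq0,\ |x|<1/2\}$ agrees with $\{g\geq0\}$ near $0$. The stated points are zeros of $g$. If $x\geq0$ and $0<|x|<1/2$, then $g(x)<0$, so no point of $T$ Pareto dominates $0$.
\end{proof}

\subsection*{On the Social Efficiency under a Constraint}

On a payoff region, every weighted sum of payoffs is maximized at one of finitely many points. This finiteness is lost as soon as one further player must be given a prescribed payoff. The set of payoffs that remain feasible can be a round ball, or indeed any compact set with a transversal description.

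\begin{cor}
Let $g$ be transversal, and let $S(g)\subset\R^d$ be nonempty and compact. There is a payoff region $T\subset\R^{d+1}$ such that $S(g)=\{\,x\mid(x,0)\in T\,\}$.
\end{cor}

\begin{proof}
Put $\hat g_i(x,w)=g_i(x)+w^2$ and $\Omega=\bigcup_{I\in\mathcal I}\bigcap_{i\in I}\{\hat g_i>0\}$. Increasing $|w|$ keeps a point in $\Omega$, and any bounded set of values of $x$ is allowed once $|w|$ is large. So the parts of $\Omega$ with $w\geq0$ and $w\leq0$ are connected. They meet, because $g$ is transversal and $S(g)$ is nonempty. For $z\in S(g)$ and $J\in\mathcal J(z)$, the corner $(\hat g_i)_{i\in J}$ at $(z,0)$ is admissible, with $v$ in the direction of the $w$-axis. Theorem~\ref{thm:realize} gives a payoff region $T$ with $S(g)\times\{0\}\subseteq T\subseteq\overline\Omega$. Finally, $(x,0)\in\overline\Omega$ implies $x\in S(g)$.
\end{proof}

\section{Conclusion}

When further players are allowed, the necessary conditions of Tu and Juang characterize payoff regions among generic compact semialgebraic sets in every dimension. For such sets the conditions amount to connectedness and a test on first and second derivatives along the boundary. When the number of players is fixed at $n\geq3$, the small-scale limits of noncooperative payoff regions are exactly the nonempty closed unions of rays.

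We have not obtained an exact criterion for all non-generic sets. The example of the cylinder shows that it would have to involve more than extreme points, and Theorem~\ref{thm:codim} settles the question only away from a set of codimension two. We have also not determined the least number of players needed to realize a given set, or the small-scale limits for two players.

\begin{thebibliography}{12}

\bibitem[Bochnak et~al.(1998)]{BCR}
Jacek Bochnak, Michel Coste, and Marie-Fran\c{c}oise Roy.
\newblock \emph{Real Algebraic Geometry}.
\newblock Springer, 1998.

\bibitem[Carbone and Fernando(2023)]{CF}
Antonio Carbone and Jos\'e~F. Fernando.
\newblock Surjective Nash maps between semialgebraic sets.
\newblock arXiv:2306.00401, 2023.

\bibitem[Datta(2003)]{Dat}
Ruchira~S. Datta.
\newblock Universality of Nash equilibria.
\newblock \emph{Mathematics of Operations Research}, 28:424--432, 2003.

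\bibitem[Fernando and Ueno(2023)]{FU}
Jos\'e~F. Fernando and Carlos Ueno.
\newblock On polynomial images of a closed ball.
\newblock \emph{Journal of the Mathematical Society of Japan}, 75, 2023. arXiv:2401.12579.

\bibitem[Lehrer et~al.(2011)]{LSV}
Ehud Lehrer, Eilon Solan, and Yannick Viossat.
\newblock Equilibrium payoffs of finite games.
\newblock \emph{Journal of Mathematical Economics}, 47:48--53, 2011.

\bibitem[Levy(2016)]{Lev}
Yehuda~John Levy.
\newblock Projections and functions of Nash equilibria.
\newblock \emph{International Journal of Game Theory}, 45:435--459, 2016.

\bibitem[Portakal and Sturmfels(2022)]{PS}
Irem Portakal and Bernd Sturmfels.
\newblock Geometry of dependency equilibria.
\newblock arXiv:2201.05506, 2022.

\bibitem[Ramshaw(1989)]{Ram}
Lyle Ramshaw.
\newblock Blossoms are polar forms.
\newblock \emph{Computer Aided Geometric Design}, 6:323--358, 1989.

\bibitem[Rockafellar and Wets(1998)]{RW}
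R.~Tyrrell Rockafellar and Roger J.-B. Wets.
\newblock \emph{Variational Analysis}.
\newblock Springer, 1998.

\bibitem[Sorin(1986)]{Sor}
Sylvain Sorin.
\newblock On repeated games with complete information.
\newblock \emph{Mathematics of Operations Research}, 11:147--160, 1986.

\bibitem[Tu and Juang(2017)]{TJ}
Yu-Sung Tu and Wei-Torng Juang.
\newblock The payoff region of a strategic game and its extreme points.
\newblock arXiv:1705.01454, 2017.

\bibitem[Vigeral and Viossat(2016)]{VV}
Guillaume Vigeral and Yannick Viossat.
\newblock Semi-algebraic sets and equilibria of binary games.
\newblock \emph{Operations Research Letters}, 44:19--24, 2016.

\end{thebibliography}

\end{document}
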